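# Spectra, random forests and weighted cuts of hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolla proved that the sum $\sigma_k=\lambda_1+\dots+\lambda_k$ of the $k$ smallest Laplacian eigenvalues of a hypergraph on $n$ vertices is at most its minimal weighted $k$-cut (ratio cut) $\nu_k$, and at least $6/(n(n^2-1))$ times the size of a minimal $k$-sector. We bound $\nu_k$ itself by the spectrum. For all $2\le k\le n$, without any separation or gap condition,
$$\nu_k\le \frac{n-k+2}{2}\,\sigma_k\qquad\text{and}\qquad \nu_k\le 2058\,\bigl(\sigma_k+(n-k)\lambda_k\bigr).$$
If the edges may carry weights, the first constant is best possible for every $n$ and $k$, and the second bound is best possible up to an absolute factor for every prescribed list $\lambda_1,\dots,\lambda_k$. In particular $\nu_k=O(n\lambda_k)$ uniformly in $k$, and the unweighted path attains this order. The first clustering comes from a random spanning forest, the second from hitting probabilities of a random walk.

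## 1. Introduction

The Laplacian of a hypergraph $H$ on $n$ vertices, introduced by Bolla in [3], is a positive semidefinite matrix with eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. Extending work of Fiedler [8] on graphs, she compares $\sigma_k=\lambda_1+\dots+\lambda_k$ with two measures of how well the vertices can be divided into $k$ clusters. The first is the least number $\theta_k(H)$ of edges cut by a $k$-partition. The second is the *minimal weighted $k$-cut* $\nu_k(H)$, which also takes the sizes of the clusters into account. Her main result [3, Theorem 3.5] is
$$\frac{6}{n(n^2-1)}\,\theta_k(H)\le\sigma_k\le\nu_k(H).\tag{1.1}$$

The two sides of (1.1) involve different measures. The reverse estimate $\nu_k(H)\le4\sigma_k$ is obtained in [3, Theorem 3.8] under a geometric assumption: the optimal Euclidean representatives must form $k$ well-separated clusters of diameter less than $1/(2\sqrt n)$. We ask how large $\nu_k(H)$ can be when only $n$ and the $k$ smallest eigenvalues are known.

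Theorem 3.1 states that for $2\le k\le n$,
$$\frac{2}{n-k+2}\,\nu_k(H)\le\sigma_k\le\nu_k(H).\tag{1.2}$$
This implies (1.1), and improves its lower bound by a factor of order at least $n$. Theorem 3.2 uses the eigenvalues separately and gives
$$\nu_k(H)\le2058\,\tau_k,\qquad\text{where }\ \tau_k:=\sigma_k+(n-k)\lambda_k\le n\lambda_k .\tag{1.3}$$
Theorem 3.3 shows that both results are optimal when weighted edges are admitted. The constant in (1.2) is attained for every $n$ and $k$, and every possible list $\lambda_1,\dots,\lambda_k$ is realized by a weighted graph with $\nu_k\ge\tau_k/4$. Thus, for weighted hypergraphs, $\tau_k$ answers our question up to an absolute factor.

The closest earlier bound we know comes from matrix approximation. Deshpande, Rademacher, Vempala and Wang [6] proved that a matrix has $r$ columns whose span approximates it, in squared Frobenius norm, within a factor $r+1$ of the best approximation of rank $r$. This factor is tight for general matrices. For the weighted incidence matrix and $r=n-k$, their theorem yields
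$$\nu_k(H)\le(n-k+1)\,\sigma_k\tag{1.4}$$
(see Remark 4.2). Inequality (1.2) replaces this constant by the exact one. Inequality (1.3) improves the order of magnitude: $\tau_k$ never exceeds the right-hand side of (1.4), and on a path it is smaller by a factor of order $\min(k,n-k+1)$. For $k=2$, the comparison of $\lambda_2$ with the averaged minimal cut $\nu_2/n$ was studied by Fiedler [9], and we claim no novelty in that case.

Another line of work concerns higher-order Cheeger inequalities [11, 13]. Their optimal form is due to Li [12], who reports that Lau obtained it independently. After the degrees are equalized by loops, it gives $\nu_k=O\bigl(k\sqrt{d_{\max}\lambda_k\log k}\bigr)$, where $d_{\max}$ is the largest diagonal entry of the Laplacian. Neither this bound nor (1.3) implies the other; ours is linear in the eigenvalues and does not involve the degrees. The linear estimate of Kwok, Lau, Lee, Oveis Gharan and Trevisan [10, Corollary 1.3(i)], applied with the largest eigenvalue, gives $\nu_k=O(k^7n\lambda_k)$, and (1.4) gives $O(kn\lambda_k)$. By (1.3), no factor depending on $k$ is needed.

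Section 2 fixes the notation. The results are stated in Section 3 and proved in Section 4. Section 5 describes the resulting classification procedures, and Section 6 contains unweighted examples.

## 2. The Laplacian and its random walk

Let $H=(V,E)$ be a hypergraph with $|V|=n$ whose edges have positive weights $\omega_e$. The hypergraphs of [3] are those with all weights equal to 1. For distinct vertices $x,y$ put
$$w_{xy}:=\sum_{e\ni x,y}\frac{\omega_e}{|e|},$$
and let $w_{xx}:=0$ and $d(x):=\sum_yw_{xy}$. The *Laplacian* $B$ is given by
$$(Bf)(x)=\sum_yw_{xy}\bigl(f(x)-f(y)\bigr),\qquad f^{\mathrm T}Bf=\sum_{\{x,y\}}w_{xy}\bigl(f(x)-f(y)\bigr)^2 .$$
Every symmetric system of nonnegative numbers $w_{xy}$ arises from a weighted graph, by taking $\omega_{\{x,y\}}=2w_{xy}$ whenever $w_{xy}>0$. We fix orthonormal eigenvectors $f_1,\dots,f_n$ belonging to $\lambda_1\le\dots\le\lambda_n$.

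**Definition 2.1.** For $S\subseteq V$ let $\partial(S):=\sum_{x\in S,\,y\notin S}w_{xy}$. The *weighted volume* of a partition $P=(V_1,\dots,V_k)$ into non-empty parts of sizes $n_i$ is
$$u(P):=\sum_{i=1}^k\frac{\partial(V_i)}{n_i}=\sum_{e\in E}\frac{\omega_e}{|e|}\sum_{i<j}\Bigl(\frac1{n_i}+\frac1{n_j}\Bigr)|e\cap V_i|\,|e\cap V_j| .\tag{2.1}$$
Its minimum over all $k$-partitions is $\nu_k(H)$. The minimum over all $k$-partitions of the total weight of the edges meeting at least two parts is $\theta_k(H)$.

Let $(X_s)_{s\ge0}$ be the Markov chain which jumps from $x$ to $y$ at rate $w_{xy}$, and let $T_A:=\inf\{s\ge0:X_s\in A\}$, with $\inf\emptyset=\infty$. For $q>0$ put $G_q:=(B+qI)^{-1}$ and $g_q(x):=G_q(x,x)$. The transition matrix of the chain at time $s$ is $e^{-sB}$, so the strong Markov property gives
$$G_q(x,y)=\mathbb E_x\int_0^\infty e^{-qs}\,\mathbf 1(X_s=y)\,ds=g_q(y)\,\mathbb E_xe^{-qT_y}.\tag{2.2}$$
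In particular $qG_q$ is a symmetric stochastic matrix, and $G_q(x,y)\le g_q(y)$. Since
$$g_q(x)=\sum_j\frac{f_j(x)^2}{\lambda_j+q},$$
the function $q\mapsto g_q(x)$ decreases strictly to 0, while $q\mapsto q\,g_q(x)$ is nondecreasing.

## 3. Relations between the spectrum and the minimal weighted cut

Throughout, $H$ is a hypergraph with positive edge weights, not necessarily connected, and $2\le k\le n$.

**Theorem 3.1.** *The sum of the $k$ smallest eigenvalues of $H$ satisfies*
$$\frac2{n-k+2}\,\nu_k(H)\le\sum_{j=1}^k\lambda_j\le\nu_k(H).\tag{3.1}$$

The upper bound is Bolla's. The lower bound multiplies each of the $k$ eigenvalues by a factor of order $n-k+2$. The next theorem shows that only $\lambda_k$ needs such a factor.

**Theorem 3.2.** *With $\tau_k=\sum_{j=1}^k\lambda_j+(n-k)\lambda_k$,*
$$\nu_k(H)\le2058\,\tau_k\le2058\,n\lambda_k .\tag{3.2}$$

We have not tried to optimize the numerical constant. Theorem 3.1 gives the smaller bound unless both $k$ and $n-k$ are large.

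**Theorem 3.3.** *Let $2\le k\le n$ and $0=\ell_1\le\ell_2\le\dots\le\ell_k$. There is a weighted graph $H$ on $n$ vertices with $\lambda_j=\ell_j$ for $j\le k$ and*
$$\nu_k(H)\ge\tfrac14\,\tau_k .$$
*If $\ell_{k-1}=0$, this graph gives equality in the first inequality of* (3.1).

**Corollary 3.4.** *We have*
$$\sum_{j=1}^k\lambda_j\ge\frac{4\,\theta_k(H)}{(n-k+2)^2}\qquad\text{and}\qquad\lambda_k\ge\frac{\theta_k(H)}{1029\,n(n-k+2)} .$$

**Proof.** In a $k$-partition $n_i+n_j\le n-k+2$ for $i\neq j$, so $1/n_i+1/n_j\ge4/(n-k+2)$. An edge meeting two parts satisfies $\sum_{i<j}|e\cap V_i||e\cap V_j|\ge|e|-1\ge|e|/2$. Hence (2.1) gives $\nu_k(H)\ge2\theta_k(H)/(n-k+2)$. Now apply Theorems 3.1 and 3.2. □

As $4/n^2\ge6/(n(n^2-1))$ for $n\ge2$, the lower bound in (1.1) follows. The corollary also shows that the order $n^{-3}$ of that constant is not attained, contrary to a remark following [3, Theorem 3.5].

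## 4. Proofs of theorems

If $\lambda_k=0$, then $H$ has at least $k$ connected components and $\nu_k(H)=0$. In proving Theorems 3.1 and 3.2 we therefore assume $\lambda_k>0$.

Consider a tree on $N\ge2$ vertices. Deleting an edge $a$ leaves two components $S_a$ and $S_a'$. Put
$$\rho_a:=|S_a||S_a'|,\qquad\chi_a:=\sqrt{\frac{\rho_a}{N}}\Bigl(\frac{\mathbf 1_{S_a}}{|S_a|}-\frac{\mathbf 1_{S_a'}}{|S_a'|}\Bigr).$$
Then $\chi_a$ is a unit vector whose coordinates sum to zero. The first step of the following lemma is the familiar counting of paths (cf. [7]).

**Lemma 4.1.** *In a tree on $N\ge 2$ vertices the following hold.*

(i) *For every vertex set $S$, the sum of $\rho_a$ over the edges leaving $S$ is at least $|S|(N-|S|)$.*

(ii) *If $\sum_xf(x)=0$, then $\sum_{a=\{x,y\}}\rho_a(f(x)-f(y))^2\ge2\|f\|^2$.*

(iii) *For every vector $z$, $\ \sum_a\langle z,\chi_a\rangle^2\le\frac N2\|z\|^2$.*

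**Proof.** (i) The number $\rho_a$ counts the pairs of vertices whose connecting path uses $a$. The path of every pair separated by $S$ uses an edge leaving $S$.

(ii) Order the vertices so that $f(x_1)\le\dots\le f(x_N)$, and put $\gamma_l:=f(x_{l+1})-f(x_l)$. By the Cauchy–Schwarz inequality,
$$N\|f\|^2=\sum_{i<j}\bigl(f(x_j)-f(x_i)\bigr)^2\le\sum_l\gamma_l^2\sum_{i\le l<j}(j-i)=\frac N2\sum_ll(N-l)\gamma_l^2 .$$
On the other hand, $(f(x_j)-f(x_i))^2\ge\sum_{i\le l<j}\gamma_l^2$, because the $\gamma_l$ are nonnegative. Applying (i) to the sets $\{x_1,\dots,x_l\}$, we find that the left-hand side of (ii) is at least $\sum_ll(N-l)\gamma_l^2\ge 2\|f\|^2$.

(iii) Put $Q:=\sum_a\langle z,\chi_a\rangle^2$ and $f:=\sum_a\langle z,\chi_a\rangle\chi_a$. The function $\chi_a$ changes by $\sqrt{N/\rho_a}$ across $a$, and does not change across any other edge. So (ii) reads $NQ\ge2\|f\|^2$. Hence $Q=\langle z,f\rangle\le\|z\|\sqrt{NQ/2}$. □

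We shall apply the lemma to a random forest. Its law is the determinantal distribution used for column selection in [2] and [5]. The analysis in [5] gives the factor $r+1$ for general matrices. Lemma 4.1 reduces the factor to $(r+2)/2$ for incidence matrices.

**Proof of Theorem 3.1.** *Upper bound* (as in [3]): the vectors $\mathbf 1_{V_i}/\sqrt{n_i}$ are orthonormal, and the values of the quadratic form of $B$ on them add up to $u(P)$. Such a sum is at least $\sigma_k$.

*Lower bound*: For $k=n$ we have $\nu_n(H)=\operatorname{tr}B=\sigma_n$. So let $r:=n-k\ge1$.

For each pair $a=\{x,y\}$ of vertices fix an orientation and put $b_a:=\mathbf 1_x-\mathbf 1_y$. Then $B=\sum_aw_ab_ab_a^{\mathrm T}$. We use exterior products, with the inner product
$$\langle y_1\wedge\dots\wedge y_m,\ z_1\wedge\dots\wedge z_m\rangle=\det\bigl(\langle y_i,z_j\rangle\bigr).$$
For a set $F$ of pairs and a set $J$ of indices write
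$$b_F:=\bigwedge_{a\in F}b_a,\qquad w(F):=\prod_{a\in F}w_a,\qquad f_J:=\bigwedge_{j\in J}f_j .$$
The order of the factors affects only signs, which will not matter. We have $b_F\ne0$ exactly when $F$ is a forest on $V$, and then we put $\hat b_F:=b_F/\|b_F\|$. All sums over sets of pairs below run over forests. The Cauchy–Binet formula, applied to the matrix $(f_i^{\mathrm T}Bf_j)_{i,j\in J}$, gives
$$\sum_{|F|=|J|}w(F)\langle b_F,f_J\rangle^2=\prod_{j\in J}\lambda_j\qquad\text{for every }J.\tag{4.1}$$

Now fix $J:=\{k+1,\dots,n\}$ and $Z:=\prod_{j\in J}\lambda_j>0$. By (4.1),
$$p(F):=w(F)\langle b_F,f_J\rangle^2/Z\tag{4.2}$$
is a probability distribution on the forests with $r$ edges. The components of such a forest, isolated vertices included, form a $k$-partition $P_F$. We estimate the expectation of $u(P_F)$.

The vectors $b_a$ with $a\in F$ span the space of functions having zero sum on every component of $F$. If a pair $a$ joins different components $S,S'$, the part of $b_a$ orthogonal to this space is $\pm(\mathbf 1_S/|S|-\mathbf 1_{S'}/|S'|)$. Therefore
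$$\|b_{F\cup\{a\}}\|^2=\|b_F\|^2\Bigl(\frac1{|S|}+\frac1{|S'|}\Bigr).\tag{4.3}$$
The last factor is the coefficient of $w_a$ in $u(P_F)$. Grouping the terms according to $F'=F\cup\{a\}$, we obtain
$$Z\sum_{|F|=r}p(F)\,u(P_F)=\sum_{|F'|=r+1}w(F')\,\|b_{F'}\|^2\sum_{a\in F'}\langle\hat b_{F'\setminus\{a\}},f_J\rangle^2 .\tag{4.4}$$

Fix $F'$, and define $z\in\mathbb R^V$ by requiring
$$\langle z,y\rangle=\langle\hat b_{F'},\,y\wedge f_J\rangle\qquad\text{for all }y\in\mathbb R^V.$$
For $a\in F'$, form $\chi_a$ in the tree of $F'$ containing $a$, and extend it by zero. This unit vector is orthogonal to all $b_{a'}$ with $a'\in F'\setminus\{a\}$. By the computation preceding (4.3), $\hat b_{F'}=\pm\chi_a\wedge\hat b_{F'\setminus\{a\}}$. Expanding the determinant along its first column gives
$$\langle z,\chi_a\rangle=\pm\langle\chi_a\wedge\hat b_{F'\setminus\{a\}},\ \chi_a\wedge f_J\rangle=\pm\langle\hat b_{F'\setminus\{a\}},f_J\rangle .$$
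Every tree of $F'$ has at most $r+2$ vertices. Applying Lemma 4.1(iii) to each tree, we get
$$\sum_{a\in F'}\langle\hat b_{F'\setminus\{a\}},f_J\rangle^2\le\frac{r+2}2\|z\|^2=\frac{r+2}2\sum_{j=1}^k\langle\hat b_{F'},f_{J\cup\{j\}}\rangle^2 .$$
The equality is Parseval's identity, since $\langle z,f_j\rangle=0$ for $j\in J$. Substitute this in (4.4), and use (4.1) for the sets $J\cup\{j\}$:
$$Z\sum_{|F|=r}p(F)\,u(P_F)\le\frac{r+2}2\sum_{j=1}^kZ\lambda_j .$$
Thus some forest satisfies $u(P_F)\le\frac{n-k+2}2\sigma_k$. □

**Remark 4.2.** The computation preceding (4.3) shows that $u(P_F)$ is the sum of the squared distances of all the vectors $\sqrt{w_a}\,b_a$ from the span of $\{b_a:a\in F\}$. This is how (1.4) follows from [6].

We turn to Theorem 3.2. We shall choose at least $k$ vertices, called roots, and find a set with small boundary near each of them. Describing small eigenvalues by hitting times and capacities of a set of points is a standard idea in the theory of metastability [4]; see [1] for random well-distributed roots. The first lemma extracts a cut from the resolvent.

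**Lemma 4.3.** *Let $v\in C\subseteq V$, $q>0$ and $p:=\mathbb E_ve^{-qT_{V\setminus C}}$. There is a non-empty $S\subseteq C$ with*
$$\frac{\partial(S)}{|S|}\le\frac q{1-p}\sum_{y\in C}\frac{G_q(v,y)}{g_q(y)} .$$

**Proof.** Write $T:=T_{V\setminus C}$. Let $K$ be the inverse of the principal submatrix of $B+qI$ on $C$, extended by zero to $V\times V$. It is symmetric, and
$$K(x,y)=\mathbb E_x\int_0^Te^{-qs}\,\mathbf 1(X_s=y)\,ds .$$
The function $\varphi:=K(\cdot,v)$ is nonnegative, vanishes outside $C$, and has sum $(1-p)/q>0$.

For $y\in C$ put
$$\eta_y(x):=\frac{K(x,y)}{K(y,y)}=\mathbb E_x\bigl[e^{-qT_y};\,T_y<T\bigr]\in[0,1].$$
The strong Markov property at $T_y$ gives $\varphi(x)\ge\eta_y(x)\varphi(y)$. The equation $((B+qI)K)(y,y)=1$ gives
$$q+\sum_xw_{xy}\bigl(1-\eta_y(x)\bigr)=\frac1{K(y,y)}.$$
Combining these two facts with (2.2),
$$\sum_xw_{xy}\bigl(\varphi(y)-\varphi(x)\bigr)_+\le\frac{\varphi(y)}{K(y,y)}=\eta_y(v)\le\frac{G_q(v,y)}{g_q(y)} .$$
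For $y\notin C$ the left-hand side is zero. Its sum over all $y$ equals $\int_0^\infty\partial(\{\varphi>s\})\,ds$, whereas $\int_0^\infty|\{\varphi>s\}|\,ds=(1-p)/q$. Hence one of the non-empty level sets $\{\varphi>s\}$, $s>0$, has the required ratio. □

Fix $\alpha>0$, and write
$$g:=g_\alpha,\qquad h_A(x):=\mathbb E_xe^{-\alpha T_A}.$$
Thus $h_A(x)$ is the probability that the walk from $x$ reaches $A$ before an independent exponential time $\zeta$ of rate $\alpha$. The function $h_A$ is nondecreasing in $A$, equals 1 on $A$, and satisfies $(B+\alpha I)h_A=0$ outside $A$. For a single vertex, $h_v=G_\alpha(\cdot,v)/g(v)$. The *cell* of $v$ is
$$C_v:=\{x:h_v(x)>2/3\}.$$

Let $q(x)$ be the unique number with $g_{q(x)}(x)=g(x)/6$, and put $t(x):=1/q(x)$. The two monotonicity properties at the end of Section 2 give $q(x)\ge6\alpha$ and $g_q(x)\ge\frac16g(x)\min\{1,q(x)/q\}$. Consequently
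$$0<t(x)\le\frac1{6\alpha},\qquad\frac1{g_q(x)}\le\frac{6\,(1+q\,t(x))}{g(x)}\quad\text{for all }q>0.\tag{4.5}$$
Call $v$ *regular* if
$$\sum_yq(v)\,G_{q(v)}(v,y)\,t(y)\le3\,t(v).\tag{4.6}$$
In words, the time scale $t$ is on average not much larger near $v$ than at $v$. The next two lemmas show that the cells of regular vertices contain good cuts, and that there are enough regular vertices.

**Lemma 4.4.** *The cell of a regular vertex $v$ contains a non-empty set $S$ with $\partial(S)/|S|\le72/g(v)$.*

**Proof.** Let $q:=q(v)$, $T:=T_{V\setminus C_v}$ and $p:=\mathbb E_ve^{-qT}$. By the resolvent identity,
$$\psi:=(q-\alpha)\,G_qh_v=\frac{G_\alpha(\cdot,v)-G_q(\cdot,v)}{g(v)} .$$
Hence $\psi\le h_v$ and $\psi(v)=5/6$. Splitting the integral representing $G_qh_v$ at time $T$,
$$\frac56=(q-\alpha)\,\mathbb E_v\int_0^Te^{-qs}h_v(X_s)\,ds+\mathbb E_v\bigl[e^{-qT}\psi(X_T);\,T<\infty\bigr]\le(1-p)+\frac23\,p .$$
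So $p\le1/2$.

For $y\in C_v$ we have $g(y)\ge G_\alpha(v,y)=h_v(y)g(v)>\frac23g(v)$. By (4.5), $1/g_q(y)\le9(1+q\,t(y))/g(v)$. Lemma 4.3 and (4.6) now give a non-empty $S\subseteq C_v$ with
$$\frac{\partial(S)}{|S|}\le\frac{18}{g(v)}\sum_yq\,G_q(v,y)\bigl(1+q\,t(y)\bigr)\le\frac{18\,(1+3)}{g(v)} .\qquad\square$$

**Lemma 4.5.** *Let $R\subseteq V$. If $h_R(v)\ge1/3$ at every regular vertex $v$, then $h_R>1/4$ everywhere.*

**Proof.** Let $v$ minimize $h_R-\frac\alpha2t$ over $V$. Then
$$\frac\alpha2\bigl(t(y)-t(v)\bigr)\le h_R(y)-h_R(v)\qquad\text{for all }y.\tag{4.7}$$
We show that $v$ is regular. Outside $R$ we have $Bh_R=-\alpha h_R$. On $R$, where $h_R$ is maximal, we have $Bh_R\ge0$. Thus $-Bh_R\le\alpha$ everywhere. For $q:=q(v)$ it follows that
$$q\,G_qh_R-h_R=-G_qBh_R\le\alpha/q=\alpha\,t(v).$$
Averaging (4.7) with the weights $qG_q(v,y)$, we obtain
$$\frac\alpha2\Bigl(\sum_yq\,G_q(v,y)\,t(y)-t(v)\Bigr)\le\alpha\,t(v),$$
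which is (4.6). Hence $h_R(v)\ge1/3$. By (4.7) and (4.5), every $y$ satisfies
$$h_R(y)>h_R(v)-\frac\alpha2t(v)\ge\frac13-\frac1{12}=\frac14 .\qquad\square$$

The roots are selected as in the Vitali covering lemma. Start with $R=\emptyset$, and go through the regular vertices in nondecreasing order of $g$. Add $v$ to the current set $R$ if $h_R(v)<1/3$. From now on $R$ denotes the final set.

**Lemma 4.6.** (i) *At most $|R|$ eigenvalues of $B$, counted with multiplicity, lie in $[0,\alpha/3]$.*

(ii) *The cells $C_v$, $v\in R$, are pairwise disjoint.*

(iii) *For every $A\subseteq R$,*
$$\sum_{v\in A}\frac1{g(v)}\le\frac94\,\alpha\sum_{x\in V}h_A(x).$$

**Proof.** (i) We may assume $R\ne V$. By construction $h_R\ge1/3$ at all regular vertices, so $h_R>1/4$ everywhere by Lemma 4.5. The function $\phi:=1-h_R$ vanishes on $R$. Outside $R$ it is positive and satisfies
$$B\phi=\alpha h_R>\frac\alpha3\,\phi .$$
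Let $\lambda'$ be the least eigenvalue of the principal submatrix of $B$ on $V\setminus R$. The off-diagonal entries are nonpositive, so $\lambda'$ has a nonnegative eigenvector. Taking its inner product with the displayed inequality gives $\lambda'>\alpha/3$. By interlacing, $\lambda_{|R|+1}\ge\lambda'$.

(ii) Suppose $v$ was selected before $v'$. Then $h_v(v')<1/3$ and $g(v)\le g(v')$. Hence also
$$h_{v'}(v)=h_v(v')\,g(v)/g(v')<1/3 .$$
Apply the strong Markov property at the first visit to $\{v,v'\}$. From any starting point, the walk visits both vertices before $\zeta$ with probability less than $1/3$. From a point of $C_v\cap C_{v'}$ this probability would exceed $\frac23+\frac23-1=\frac13$.

(iii) Put $M:=B+\alpha I$. For any set $W$, the vector $Mh_W$ is supported on $W$, where $h_W=1$. Therefore
$$h_W^{\mathrm T}Mh_W=\mathbf 1^{\mathrm T}Mh_W=\alpha\sum_xh_W(x).$$
Let $v\in A$, let $W$ consist of the elements of $A$ selected before $v$, and put $\Delta:=h_{W\cup\{v\}}-h_W$. Since $\Delta$ vanishes on $W$, we have $\Delta^{\mathrm T}Mh_W=0$. The selection rule and monotonicity give $h_W(v)<1/3$, that is, $\Delta(v)>2/3$. By the Cauchy–Schwarz inequality,
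$$\alpha\sum_x\Delta(x)=\Delta^{\mathrm T}M\Delta\ge\frac{\Delta(v)^2}{M^{-1}(v,v)}\ge\frac4{9\,g(v)} .$$
Summing over $v\in A$ proves (iii). □

**Proof of Theorem 3.2.** Take $\alpha:=3\lambda_k$. Then $|R|\ge k$ by Lemma 4.6(i). For $v\in R$, let $S_v$ be either $\{v\}$ or the set given by Lemma 4.4, whichever has the smaller ratio. These sets are pairwise disjoint by Lemma 4.6(ii), and
$$\frac{\partial(S_v)}{|S_v|}\le\min\Bigl\{d(v),\frac{72}{g(v)}\Bigr\}.$$
Let $A:=\{v\in R:d(v)\ge9\alpha\}$. By Lemma 4.6(iii),
$$\sum_{v\in R}\frac{\partial(S_v)}{|S_v|}\le\sum_{v\in R\setminus A}d(v)+162\,\alpha\sum_{x\in V}h_A(x).\tag{4.8}$$
We compare the terms on the right with $\beta(x):=d(x)/(2d(x)+\alpha)$.

- If $x\in A$, then $\beta(x)\ge9/19$, so $162\,h_A(x)=162\le342\,\beta(x)$.
- If $x\notin A$, the walk must jump before $\zeta$ in order to reach $A$. So $h_A(x)\le d(x)/(d(x)+\alpha)\le2\beta(x)$, and $162\,h_A(x)\le324\,\beta(x)$.
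- If $x\in R\setminus A$, then in addition $d(x)=(2d(x)+\alpha)\beta(x)\le19\,\alpha\beta(x)$.

Thus the right-hand side of (4.8) is at most $343\,\alpha\sum_x\beta(x)$.

Let $D$ be the diagonal matrix of the numbers $d(x)$. From $B\preceq2D$ we get $(2D+\alpha I)^{-1}\preceq(B+\alpha I)^{-1}$. Since $B\succeq0$,
$$\alpha\sum_x\beta(x)=\alpha\operatorname{tr}\bigl(B(2D+\alpha I)^{-1}\bigr)\le\sum_{j=1}^n\frac{\alpha\lambda_j}{\lambda_j+\alpha}\le\sum_{j=1}^n\min\{\lambda_j,3\lambda_k\}\le3\tau_k .$$
Hence $\sum_{v\in R}\partial(S_v)/|S_v|\le1029\,\tau_k$.

Finally we enlarge one of the sets to obtain a partition, as in [11]. Take any $k$ of the sets $S_v$ and label them $S_1,\dots,S_k$, with $S_k$ of largest cardinality. Put $V_i:=S_i$ for $i<k$, and let $V_k\supseteq S_k$ consist of all remaining vertices. Then $\partial(V_k)\le\sum_{i<k}\partial(S_i)$, and $|V_k|\ge|S_i|$ for all $i$. Therefore
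$$u(V_1,\dots,V_k)\le2\sum_{i<k}\frac{\partial(S_i)}{|S_i|}\le2058\,\tau_k .\qquad\square$$

**Proof of Theorem 3.3.** Put $N:=n-k+2$ and list the vertices as $y_2,\dots,y_{k-1},x_1,\dots,x_N$. Define $s_1:=0$ and, for $2\le j\le k-1$,
$$c_j:=\frac{\ell_j-s_{j-1}}{n-j+2},\qquad s_j:=s_{j-1}+c_j .$$
By induction $c_j\ge0$ and $s_j\le\ell_j$. The number $s:=s_{k-1}$ therefore satisfies $s\le\ell_k$ and $Ns\le\sum_{j<k}\ell_j$. Put $c:=(\ell_k-s)/2$.

Join $y_j$ to each of the $n-j+1$ later vertices with $w=c_j$. Join $x_i$ to $x_{i+1}$ with $w=c\,i(N-i)$. Thus the edges of the path $x_1,\dots,x_N$ have $w_a=c\rho_a$.

*The spectrum.* Consider the vector which is 0 before $y_j$, equals $n-j+1$ at $y_j$, and equals $-1$ after $y_j$. It is an eigenvector with eigenvalue $s_{j-1}+(n-j+2)c_j=\ell_j$. The orthogonal complement of these $k-2$ vectors and the constants consists of the zero-sum vectors supported on the path. On this space $B$ acts as $sI$ plus the Laplacian of the weighted path. By Lemma 4.1(ii) its eigenvalues there are at least $s+2c=\ell_k$. This value is attained by $f(x_i)=i-(N+1)/2$, because
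$$(i-1)(N-i+1)-i(N-i)=2i-N-1 .$$
Hence $\lambda_j=\ell_j$ for all $j\le k$.

*The cuts.* In any $k$-partition, at least two parts $S,S'$ contain none of the $y_j$. By Lemma 4.1(i), they contribute at least $c(N-|S|)+c(N-|S'|)\ge cN$ to the weighted volume. Therefore
$$2\nu_k(H)\ge N(\ell_k-s)\ge N\ell_k-\sum_{j<k}\ell_j .\tag{4.9}$$
If $\ell_{k-1}=0$, this says $2\nu_k(H)\ge N\sigma_k$, so equality holds in the first inequality of (3.1). In general, (4.9) gives $2\nu_k(H)\ge(n-k)\lambda_k-\sigma_k$. Adding $2\nu_k(H)\ge2\sigma_k$ yields $4\nu_k(H)\ge\tau_k$. □

## 5. Two classification procedures based on the proofs

Assume $k<n$ and $\lambda_k>0$. For the first procedure, form the matrix whose rows are indexed by the pairs $a$, whose columns are indexed by $j>k$, and whose entries are $\sqrt{w_a/\lambda_j}\,\langle b_a,f_j\rangle$. Its columns are orthonormal, and its squared maximal minors are the probabilities (4.2). A forest with this law can therefore be drawn by [5, Algorithm 2.1]. Its components form a $k$-partition of expected weighted volume at most $\frac{n-k+2}2\sigma_k$.

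The second procedure is deterministic and uses no eigenvectors.

(i) With $\alpha=3\lambda_k$, determine $g(x)$ and $q(x)$ for all vertices, and test (4.6).

(ii) Select the roots by the rule preceding Lemma 4.6.

(iii) For each root $v$, solve $(B+q(v)I)\varphi=\mathbf 1_v$ on $C_v$, with $\varphi=0$ outside $C_v$. Among $\{v\}$ and the non-empty sets $\{\varphi>s\}$, $s>0$, keep one with the least ratio $\partial(S)/|S|$.

(iv) Retain $k$ of these sets, and add all other vertices to the largest of them.

The resulting partition has weighted volume at most $2058\,\tau_k$.

## 6. Some remarks concerning special graphs

**Remark 6.1.** With $\ell_{k-1}=0$ and $\ell_k=1$, the graph of Theorem 3.3 is a multigraph: a path whose $i$th edge has multiplicity $i(N-i)$, together with $k-2$ isolated vertices. Taking $\ell_2,\dots,\ell_{k-1}$ positive and small gives a connected weighted graph. By (4.9), the constant in (3.1) therefore cannot be improved for connected weighted graphs either.

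The following examples are simple unweighted graphs, for which $w_{xy}=1/2$ on every edge.

**Example 6.2.** The path on $n$ vertices has
$$\lambda_k=1-\cos\frac{(k-1)\pi}n\le\frac{\pi^2k^2}{2n^2}.$$
Every part of a $k$-partition has $\partial(V_i)\ge1/2$, and $\sum_i1/n_i\ge k^2/n$. Hence
$$\nu_k\ge\frac{k^2}{2n}\ge\frac{n\lambda_k}{\pi^2}\ge\frac{\tau_k}{\pi^2} .$$
So Theorem 3.2 has the right order for every $n$ and $k$, even among connected simple graphs. Here $\sigma_k$ is of order $k\lambda_k$, and (1.4) overestimates $\nu_k$ by a factor of order $\min(k,n-k+1)$.

**Example 6.3.** Take a path on $N=n-k+2$ vertices together with $k-2$ isolated vertices. Then $\sigma_k=1-\cos(\pi/N)\le\pi^2/(2N^2)$. Two parts of any $k$-partition lie inside the path, so $\nu_k\ge2/N$. Consequently
$$\frac{\nu_k}{\sigma_k}\ge\frac8{\pi^2}\cdot\frac{n-k+2}2 .$$
For unweighted hypergraphs without multiple edges, the constant of Theorem 3.1 is thus within a factor $\pi^2/8<1.24$ of the best one. We have not determined the best constant in this class for general $n$ and $k$.

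**Example 6.4.** For the star on $n\ge3$ vertices and $k=n-1$, we have $\sigma_k=(n-2)/2$. A $k$-partition merges exactly two vertices. Merging the center with a leaf gives $u=3(n-2)/4$, and merging two leaves gives the larger value $(2n-3)/2$. Thus $\nu_k=\frac32\sigma_k$, and the first inequality of (3.1) is an equality for this connected simple graph.
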